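# Optimal Correlation Sketches for Tables with Many Join Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation sketches estimate the correlation of two columns after a join from hash-coordinated samples. A table with $d$ key columns and $v$ numeric columns gets one sample per key, so its sketch grows with the product $dv$, although the table has only $d+v$ columns. We determine when this product can be avoided.

We consider tables with at most $N$ rows, duplicate-free keys and bounded values, and joins with at least $JN$ rows and constant variances. Let $n=\Theta(1/(J\epsilon^2))\le N$ be the sample size for a small additive error $\epsilon$. If the query is summarized in $\ell$ bits, with $n\log N\lesssim\ell\le N$, the optimal size of the indexed sketch is $n(d+v\min\{d,N/\ell\})$, up to logarithmic factors. If both sketches are computed in advance, it is $dn+\min\{dvn,\sqrt{nNv(d+v)}\}$, up to one factor of $\log N$.

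For composite keys chosen after both tables are sketched, $\log^2N$ attributes and one numeric column can force $N^{1/2-o(1)}$ bits at constant accuracy. Independent row sampling is then nearly optimal. All lower bounds hold for arbitrary randomized sketches.

## 1 Introduction

Dataset search systems summarize each table before they know how it will be joined. Santos, Bessa, Chirigati, Musco and Freire [1] introduced *Correlation Sketches* for this setting. Their sketch keeps the rows whose join keys have the smallest hash values. Two tables then tend to keep the same keys, whereas independent samples would need about $\sqrt N$ rows to share even one. This coordination is tied to a particular key, and a table may offer many.

*Example 1: Several Identifiers.* A table of companies lists a ticker, a tax number and several vendor identifiers, followed by hundreds of measurements. Other tables may use any of these identifiers. Each identifier selects different rows, so the measurements are sampled and stored once per identifier.

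*Example 2: Composite Keys.* A table of inspections has attributes for time, place and type of business, and many combinations of them identify a row. The number of combinations can be exponential in the number of attributes.

The repetition looks wasteful. If the other table is available in full, one uniform sample of complete rows serves every key at once. We ask whether any sketch can share space among keys when the other table is also sketched.

**Definition 1 (Multi-Key Join-Correlation Estimation).** A table has at most $N$ rows, $d$ key columns, and $v$ numeric columns with entries in $[-1,1]$. Key columns have no missing or repeated entries. A query names one key column and one numeric column in each of two tables. It is *admissible* if the join has at least $JN$ rows and both numeric columns have variance at least $1/2$ on the join. For each admissible query, the Pearson correlation after the join must be estimated within $\pm\epsilon$ with probability at least $2/3$.

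The tables are sketched separately, using shared and private randomness. The estimator sees the sketches, the query and the shared randomness. We study two settings:

- In a **search scheme**, the indexed table has a precomputed sketch of $k$ bits. The query table is sketched in $\ell$ bits after the query is known.
- In a **catalog scheme**, both tables have precomputed sketches of $k$ bits.

Throughout, $\epsilon\le1/100$, $0<J\le1$, $N$ is even, and
$$n=C_0/(J\epsilon^2)\le N,$$
where $C_0\ge2$ is the absolute constant of Lemma 3.

**Our Approach: Counting Shared Information.** Standard lower bounds for join estimation [2, 3] give one table to the estimator. Such arguments cannot prove more than $O(n(d\log N+v))$ bits here, because one uniform sample then suffices. A stored row really is informative about all $dv$ column pairs. We instead measure how much information the *two* sketches hold about the same directions in key space. We show that a sketch cannot concentrate its information in predictable directions for many keys at once.

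**Contributions.**

- We find the trade-off between $k$ and $\ell$ for search schemes, up to logarithmic factors (Theorem 1). Whenever $\ell\le N/d$, the $\tilde O(dvn)$ size of Correlation Sketches is optimal up to such factors.
- We find the optimal size of catalog schemes up to a factor of $\log N$, and up to a constant when $v\ge d\log N$ (Theorem 2).
- For catalog schemes with composite keys, we prove lower bounds that are exponential in the number of attributes when $N$ is large, and that reach $N^{1/2-o(1)}$ with $\log^2N$ attributes (Theorem 3).

## 2 Preliminaries

Logarithms are binary. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a vector $z$ and a set $R$, the vector $z_R$ agrees with $z$ on $R$ and is zero elsewhere. The complement of $R$ is $\bar R$. A *$\rho$-subset* contains each element independently with probability $\rho$. Keys and attribute values have $O(\log N)$ bits, since longer ones can be fingerprinted.

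We use two standard tools.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent uniform signs, jointly independent of $Z$, and let $M$ take at most $2^k$ values. Then $\sum_a\mathbb E\big[\mathbb E[\xi_a\mid M,Z]^2\big]\le2k$.*

*Proof.* A sign with mean $y$ has entropy at most $1-y^2/2$, and $\sum_aI(\xi_a;M\mid Z)\le H(M)\le k$. ∎

**Lemma 2 (Tropp [4, Lemmas 3.4 and 5.8]).** *If $Y_1,\dots,Y_d$ are independent random symmetric matrices with $0\preceq Y_i\preceq I$, then*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i\mathbb EY_i\Big).$$

## 3 Sketching Tables with Many Keys

### 3.1 Sharing Rows Among Keys

The construction is the universe-Bernoulli sampling of Huang et al. [3], with each row's Bernoulli coin shared by all of its keys.

**Sketch Construction.** Fix a hash rate $p$, a row rate $\alpha$, and a shared random hash function from keys to $[0,1]$.

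1. Mark each row independently with probability $\alpha$, using private coins.
2. For each key column, list the marked rows whose key hashes to at most $p$. A list entry is a key and a pointer.
3. Store the numeric values of each listed row once. Replace each value $x$ by a random sign with mean $x$ and a random bit with mean $x^2$, again using private coins.

When $\alpha pN\ge1$, the expected size in bits is
$$O\big(d\alpha pN\log N+v\alpha N\min\{1,dp\}\big).\tag{1}$$
The sketch aborts if it exceeds 20 times this bound.

**Lemma 3.** *If $C_0$ is a large enough constant and $\alpha\alpha'p=n/N$, two sketches with hash rate $p$ and row rates $\alpha,\alpha'$ meet Definition 1.*

*Proof.* Each of the $T\ge JN$ joined rows appears in both lists independently with probability $n/N$. Over these rows, sum the rounded versions of $1,x,y,x^2,y^2,xy$. After division by $nT/N$, each sum is unbiased for the corresponding moment of the join and has variance at most $N/(nT)\le\epsilon^2/C_0$.

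Pearson's coefficient is a function of these six numbers. It is homogeneous of degree zero, so $T$ need not be known. It is $O(1)$-Lipschitz in a fixed neighborhood of the admissible moments. By Chebyshev's inequality, the error is at most $\epsilon$ with probability $0.9$. The two sketches abort with total probability at most $0.1$. ∎

### 3.2 Optimal Sketch Sizes

**Theorem 1 (Search).**

*(a) For every $s\in[n,N]$ there is a search scheme with*
$$\ell=O(s\log N),\qquad k=O\big(n\,(d\log N+v\min\{d,N/s\})\big).$$

*(b) Every search scheme has*
$$\ell=\Omega(n),\qquad k=\Omega\big(n\,(d+v+v\min\{d/\log N,\;N/\ell\})\big).$$

**Theorem 2 (Catalog).** *Let*
$$B=dn+\min\Big\{dvn,\ \sqrt{nNv(d+v)}\Big\}.$$
*Every catalog scheme has $k=\Omega(B)$, and there is one with $k=O(B\log N)$. The optimal size is $\Theta(B)$ if $v\ge d\log N$. It is $\Theta(dvn)$ if $N\ge d^2n$ and $v\ge\log N$.*

The lower bounds are proved in Section 4.

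*Proof of the upper bounds.* For Theorem 1, take $p=s/N$. Use row rate $n/s$ for the indexed table and row rate $1$ for the two query columns, and apply (1).

For Theorem 2, give both tables the same rate $\alpha\in[\sqrt{n/N},1]$ and take $p=n/(N\alpha^2)$. The choice $\alpha=1$ costs $O(dn\log N+dvn)$. The choice $\alpha=\min\{1,\sqrt{n(d+v)/(Nv)}\}$ costs
$$O\Big(dn\log N+\Big(1+\frac{d\log N}{d+v}\Big)\sqrt{nNv(d+v)}\Big).$$
The better of the two gives every stated upper bound. ∎

### 3.3 Composite Keys

Now let a table have $c$ categorical attributes and $v$ numeric columns. Any set of $t$ attributes whose concatenation, in column order, is duplicate-free may serve as a key.

**Theorem 3 (Composite Keys).** *Let $c=tb$ and $N=(2q)^t$, where $t,b$ are positive integers, $q\ge4$ is a power of two, and $q^t\ge\epsilon^{-2}$. Every catalog scheme satisfies the following, even if it is correct only when the two key sets are identical.*

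*(a) If $q\ge t\,b^{2t}/\epsilon^2$, then $k=\Omega(v\,b^t/\epsilon^2)$.*

*(b) If $b\ge\sqrt q\log q$, then $k=\Omega(6^{-t}\,v\sqrt N/\epsilon)$.*

The proof is in the appendix. For constant $J$, each part nearly matches a familiar method. One coordinated sample per key takes $O(\binom ct n(v+\log N))$ bits, which is within $O(e^t\log N)$ of (a). Independent samples of complete rows ($p=1$) take $O((c\log N+v)\sqrt{nN})$ bits, which is within $O(6^tc\log N)$ of (b).

### 3.4 Discussion

Setting $\alpha=1$ gives a threshold version of Correlation Sketches, and setting $p=1$ gives independent sampling. For catalog schemes, the first is optimal up to a logarithm once $N\ge nd\min\{d,v\}$. For shorter tables, an intermediate rate can beat both by a polynomial factor. For example, when $d=v^2$ and $N=v^2n$, both extremes cost about $v^3n$ bits, while $B=\Theta(v^{2.5}n)$.

In Theorem 3(b), take $t=q$, $b=\lceil\sqrt q\log q\rceil$, $v=1$ and constant $\epsilon,J$, and let $q$ grow. Then $c\le\log^2N$ and $k\ge N^{1/2-o(1)}$. Yet if either table is available in full, a uniform sample of $O(\log^3N)$ bits from the other suffices.

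The hard tables have no repeated keys, so the lower bounds hold for each of the aggregate functions in [1]. Their numeric columns are two-valued, so the bounds also hold for Spearman's and the rank-based inverse normal correlation, with ties given equal ranks. Our upper bounds do require duplicate-free keys.

## 4 Lower Bounds

### 4.1 Random Tables

An *ensemble* is a random table built from $m$ *items* and $L\ge m$ *slots*. Put $\lambda=m/L$. The table comes with three independent ingredients:

- a *layout* $\pi=(\pi_1,\dots,\pi_d)$ of injections $[m]\to[L]$, each with a uniformly random image;
- *signs* $\sigma=(\sigma_1,\dots,\sigma_d)$, which are pairwise independent uniform vectors in $\{\pm1\}^m$;
- *values* $x_1,\dots,x_v$, which are independent uniform vectors in $\{\pm1\}^m$.

Let $P_i$ be the $L\times m$ matrix with entry $\sigma_i(a)$ at $(\pi_i(a),a)$ and zeros elsewhere. The *view* of column $j$ under key $i$ is $z^{ij}=P_ix_j\in\{0,\pm1\}^L$. The query $(i,j)$ uses key $i$ and column $j$ in both tables. We require $\lambda m\ge\epsilon^{-2}$ and the following property.

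**(E)** If the views $z,z'$ of two tables have at least $\lambda m/2$ common nonzero slots, then the query is admissible, and its answer is the mean of $z_uz'_u$ over those slots.

**The Independent Ensemble.** For Theorems 1 and 2, take $m=N/2$ and $L=m\max\{1,\lfloor1/(2J)\rfloor\}$. Then $J\le\lambda\le4J$, and either $\lambda=1$ or $\lambda\ge2J$. All $\pi_i$ and $\sigma_i$ are uniform and mutually independent.

There is one row for each item $a$ and each $\eta\in\{\pm1\}$. Its $i$th key is $(\pi_i(a),\eta\sigma_i(a))$ and its $j$th value is $\eta x_j(a)$. Thus the key $(u,\zeta)$ carries the value $\zeta z^{ij}_u$. On any nonempty join, both columns have mean $0$ and variance $1$, and (E) follows. Also $\lambda m\ge JN/2\ge\epsilon^{-2}$.

### 4.2 What an Accurate Estimate Requires

Consider any ensemble and a deterministic $k$-bit sketch $M$. Let $w^{ij}$ be $z^{ij}$ with its zeros replaced by fresh uniform signs. It is uniform on $\{\pm1\}^L$ and independent of $\pi$.

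A *restriction of rate $\rho\in(0,1)$* is a pair $r=(R,w^{ij}_R)$, where $R$ is an independent $\rho$-subset of $[L]$. Define
$$\mu=\mathbb E\big[z^{ij}_{\bar R}\mid M,r\big],\qquad\Gamma_{ij}(r)=\mathbb E\big[\mu\mu^\top\mid r\big].$$
The matrix $\Gamma_{ij}$ records the directions in slot space about which the sketch is informative. Primes denote the same objects for the second table, whose sketch may depend on $(i,j)$.

**Lemma 4.** *For any correct scheme, there are a fixing of its coins and a rate $\rho\le1/5$ such that*
$$\operatorname*{avg}_{i,j}\big(\mathbb E\langle\Gamma_{ij}(r),\Gamma'_{ij}(r)\rangle\big)^{1/2}\ge\frac1{125\,\epsilon}.$$

*Proof.* Fix $(i,j)$. Draw $r$, and then draw two tables independently from the law of the table given $r$. That law has density $\prod_{u\in R}(1+z_uw_u)$ relative to the ensemble. Averaging over $r$, the pair has density
$$\prod_u(1+\rho z_uz'_u)$$
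relative to two independent tables. Hence the layouts are independent. Given the layouts, the products $z_uz'_u$ on common slots are independent signs with mean $\rho$.

The number of common slots is hypergeometric, with mean $\lambda m$ and variance at most $\lambda m$. Apply Chebyshev's inequality to this number and then to the mean of the products. Except with probability $4\epsilon^2+2/81<0.03$, the query is admissible and its answer differs from $\rho$ by less than $9\epsilon$.

Let $\phi$ indicate that the estimate exceeds $10\epsilon$. Let $\Phi_{ij}(\rho)=\mathbb E\phi$, and let $\Phi=\operatorname{avg}_{i,j}\Phi_{ij}$. Then $\Phi(20\epsilon)-\Phi(0)\ge1/5$, and we fix the coins so that this still holds. By the mean value theorem, $\frac{d}{d\rho}\Phi\ge1/(100\epsilon)$ at some $\rho\in(0,20\epsilon)$.

Differentiating the density gives one term for each $u$, with the factor $1+\rho z_uz'_u$ replaced by $z_uz'_u$. Removing that factor is the same as conditioning on $u\notin R$. Therefore
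$$(1-\rho)\tfrac{d}{d\rho}\Phi_{ij}=\mathbb E\big[\phi\,\langle z_{\bar R},z'_{\bar R}\rangle\big]=\mathbb E\big[\phi\,\langle\mu,\mu'\rangle\big]\le\big(\mathbb E\langle\mu,\mu'\rangle^2\big)^{1/2}=\big(\mathbb E\langle\Gamma_{ij},\Gamma'_{ij}\rangle\big)^{1/2}.$$
Here we used that $\phi$ is a function of the sketches and that the tables are independent given $r$. Average over $(i,j)$ and use $1-\rho\ge4/5$. ∎

**Lemma 5.** *At every rate, $0\preceq\Gamma_{ij}(r)\preceq\lambda I$ and $\operatorname{tr}\Gamma_{ij}(r)\le2k$ for all $r$. If $M$ does not depend on the query, then $\sum_j\mathbb E\operatorname{tr}\Gamma_{ij}\le2k$ for each $i$. If, moreover, the ensemble is the independent one, then $\sum_i\mathbb E\operatorname{tr}\Gamma_{ij}\le2k$ for each $j$.*

*Proof.* By Jensen's inequality, $\Gamma_{ij}(r)\preceq\mathbb E[z_{\bar R}z_{\bar R}^\top\mid r]\preceq\lambda I$. The fresh signs have mean zero, so $\mu=\mathbb E[w_{\bar R}\mid M,r]$, and Lemma 1 bounds the trace.

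In each of the two sums, the vectors $w^{ij}$ involved are independent. Fix a common set $R$ and apply Lemma 1 to their unrevealed coordinates, with $Z$ consisting of all their revealed coordinates. Conditioning on only part of $Z$ can only decrease each term. ∎

### 4.3 One Budget for All Keys

From now on, $M$ does not depend on the query. The matrices $\Gamma_{ij}$ refer to different restrictions for different keys. We couple the restrictions so that they all reveal the same items.

Draw a $\rho$-subset $Q$ of the items, independently of the table. Let $R_i$ be the union of $\pi_i(Q)$ and a fresh $\rho$-subset of the slots outside the image of $\pi_i$. Put $r_{ij}=(R_i,w^{ij}_{R_i})$. All fresh coins are mutually independent and are drawn in advance for every slot. For each $(i,j)$, the table and $r_{ij}$ have the joint law of Section 4.2. In particular, $r_{ij}$ is independent of $\pi$.

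Let $\mathcal G_j=(\pi,\sigma,Q,(x_j)_Q)$, and define
$$\nu_j=\mathbb E\big[(x_j)_{\bar Q}\mid M,\mathcal G_j\big],\qquad\Lambda_j=\mathbb E\big[\nu_j\nu_j^\top\mid\mathcal G_j\big].$$
The $m\times m$ matrix $\Lambda_j$ does not depend on the key $i$.

**Lemma 6.** *At every rate, $0\preceq\Lambda_j\preceq I$ and $\sum_j\mathbb E[\operatorname{tr}\Lambda_j\mid Q]\le2k$. For every positive semidefinite matrix function $H(r)$,*
$$\mathbb E\langle\Gamma_{ij}(r_{ij}),H(r_{ij})\rangle\le\mathbb E\langle\Lambda_j,P_i^\top H(r_{ij})P_i\rangle.\tag{2}$$

*Proof.* Given $\mathcal G_j$, the values $x_j(a)$ for $a\notin Q$ are independent uniform signs, so $\Lambda_j\preceq I$. For the trace bound, fix $Q$ and apply Lemma 1 with $Z=(\mathcal G_1,\dots,\mathcal G_v)$, followed by Jensen's inequality.

Adding the fresh coins to $\mathcal G_j$ changes neither $\nu_j$ nor $\Lambda_j$, and it makes $r_{ij}$ a function of $\mathcal G_j$. Since $z^{ij}_{\bar R_i}=P_i(x_j)_{\bar Q}$, we get $\mu=\mathbb E[P_i\nu_j\mid M,r_{ij}]$. Jensen's inequality gives $\mathbb E[\mu^\top H\mu]\le\mathbb E[\nu_j^\top P_i^\top HP_i\nu_j]$, which is (2). ∎

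### 4.4 Proof of Theorem 1(b)

Use the independent ensemble, with the coins and rate from Lemma 4. By Jensen's inequality,
$$W:=\operatorname*{avg}_{i,j}\mathbb E\langle\Gamma_{ij},\Gamma'_{ij}\rangle\ge(125\epsilon)^{-2}.$$
Lemma 5 gives $W\le2\lambda\ell$ and $W\le2\lambda k/\max\{d,v\}$. Since $\lambda\le4J$,
$$\ell=\Omega(n),\qquad k=\Omega((d+v)n).\tag{3}$$

For the remaining term, fix $j$ and put
$$Y_i=\lambda^{-1}P_i^\top\Gamma'_{ij}(r_{ij})P_i,\qquad Y=\sum_iY_i.$$
Then $0\preceq Y_i\preceq I$, and the rows and columns of $Y_i$ indexed by $Q$ vanish. Given $Q$ and $(x_j)_Q$, the $Y_i$ are independent.

If we also condition on $r_{ij}$, then $P_i$ maps $\bar Q$ into $\bar R_i$ by a uniform injection with uniform signs. So each off-diagonal entry of $Y_i$ has conditional mean zero. Each diagonal entry indexed by $\bar Q$ has conditional mean $\operatorname{tr}\Gamma'_{ij}/(\lambda|\bar R_i|)$. Hence
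$$\mathbb E[Y_i\mid Q,(x_j)_Q]\preceq\gamma(Q)I,\qquad\gamma(Q)=\frac{2\ell}\lambda\,\mathbb E\Big[\frac2{1+|\bar R_i|}\Bigm|Q\Big].$$
The function $\gamma$ is the same for all $i$ and $j$. Since $|\bar R_i|$ is binomial with parameters $L$ and $1-\rho$,
$$\mathbb E\gamma\le\frac{4\ell}{\lambda(L+1)(1-\rho)}\le\frac{5\ell}m.$$

Set $\theta=2d\gamma(Q)+2\ln m$. Lemma 2, applied conditionally, gives $\mathbb E\operatorname{tr}e^{Y-\theta I}\le1/m$. Because $Y\preceq\theta I+e^{Y-\theta I}$ and $0\preceq\Lambda_j\preceq I$,
$$\langle\Lambda_j,Y\rangle\le\theta\operatorname{tr}\Lambda_j+\operatorname{tr}e^{Y-\theta I}.$$
Sum over $j$ and apply Lemma 6 with $H=\Gamma'_{ij}$:
$$W\le\frac\lambda{dv}\Big(2k\,\mathbb E\theta+\frac vm\Big)\le\lambda\Big(\frac{20k\ell}{vm}+\frac{4k\ln m}{dv}\Big)+\frac1m.$$
Finally, $1/m\le10^{-4}\le W/2$. So $n=O\big(k\ell/(vN)+k\log N/(dv)\big)$, which together with (3) proves the theorem. ∎

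### 4.5 From Sketches to Sampling Weights

For catalog schemes, we bound each table's contribution separately. The Cauchy–Schwarz and arithmetic-geometric mean inequalities give
$$\big(\mathbb E\langle\Gamma,\Gamma'\rangle\big)^{1/2}\le\tfrac12\big(\mathbb E\|\Gamma\|^2\big)^{1/2}+\tfrac12\big(\mathbb E\|\Gamma'\|^2\big)^{1/2}.$$
By Lemma 4, one of the two sketches, which we call $M$, satisfies
$$\operatorname*{avg}_{i,j}\big(\mathbb E\|\Gamma_{ij}\|^2\big)^{1/2}\ge\frac1{125\,\epsilon}.\tag{4}$$

We now extract from $M$ weights that behave like sampling probabilities. For fixed sets $Q\subseteq[m]$ and $R\subseteq[L]$, let
$$f_{ja}(\pi,Q)=\mathbb E\Big[\mathbb E\big[x_j(a)\mid M,\pi,\sigma,(x_j)_{Q\setminus a}\big]^2\Bigm|\pi\Big],$$
$$g_{iju}(R)=\mathbb E\Big[\mathbb E\big[z^{ij}_u\mid M,w^{ij}_{R\setminus u}\big]^2\Big].$$
Both lie in $[0,1]$, and both are nondecreasing in the set, by Jensen's inequality. Let $f_{ja}(\pi)$ and $g_{iju}$ be their averages over a $1/2$-subset. Define
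$$h_{iju}=\mathbb E\sum_a\mathbf 1[\pi_i(a)=u]\,f_{ja}(\pi),\qquad\kappa_j=\mathbb E\sum_af_{ja}(\pi)=\sum_uh_{iju}.$$
Thus $f_{ja}$ measures how well the sketch knows item $a$, and $h_{iju}$ is the expected weight that lands on slot $u$ under key $i$.

At rate $1/2$, we have $\mathbb E(\Gamma_{ij})_{uu}=g_{iju}/2$ and $\mathbb E[(\Lambda_j)_{aa}\mid\pi]=f_{ja}(\pi)/2$. Lemma 6 at that rate, with $H$ the projection onto coordinate $u$, gives
$$\sum_j\kappa_j\le4k,\qquad g_{iju}\le h_{iju}.\tag{5}$$

**Lemma 7.** *For every ensemble and every correct catalog scheme, the sketch chosen in (4) satisfies*
$$\frac1{125\,\epsilon}\le\sqrt{\frac{2\lambda k}{dv}}+\operatorname*{avg}_{i,j}\sqrt{2\langle g_{ij},h_{ij}\rangle}.$$

*Proof.* Work at the rate $\rho\le1/5$ of (4), and fix $j$. Let $D_i$ be the diagonal matrix with entries
$$\mathbb E[(\Gamma_{ij})_{uu}\mid R_i]=\mathbf 1[u\notin R_i]\,g_{iju}(R_i).$$
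Put $T_i=\mathbb E\|\Gamma_{ij}\|^2$ and $V_i=P_i^\top(\Gamma_{ij}-D_i)P_i$. Inequality (2) with $H=\Gamma_{ij}$ gives
$$T_i\le\mathbb E\langle\Lambda_j,V_i\rangle+\mathbb E\langle\Lambda_j,P_i^\top D_iP_i\rangle.\tag{6}$$

**The First Term.** Subtracting $D_i$ centers the diagonal entries, so $\mathbb E\|\Gamma_{ij}-D_i\|^2\le T_i$. The image of $\pi_i$ is independent of $r_{ij}$ and contains each slot with probability $\lambda$. Hence $\mathbb E\|V_i\|^2\le\lambda T_i$.

Condition on $\pi$, the values, $Q$ and all the sets $R_i$. Then $V_i$ depends only on $\sigma_i$ and its own fresh signs, so the $V_i$ are pairwise independent. Each has conditional mean zero:

- Entries with an index in $Q$ vanish.
- For distinct $a,a'\notin Q$, the entry carries the factor $\sigma_i(a)\sigma_i(a')$, and $r_{ij}$ involves neither sign.
- Diagonal entries have mean zero by the definition of $D_i$, since the signs revealed in $r_{ij}$ are still uniform.

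So the $V_i$ are orthogonal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. Let $\delta_{ij}$ be the length of the projection of $\Lambda_j$ onto the span of $V_i$. The first term of (6) is at most $\delta_{ij}\sqrt{\lambda T_i}$, and Bessel's inequality gives
$$\sum_i\delta_{ij}^2\le\mathbb E\|\Lambda_j\|^2\le\mathbb E\operatorname{tr}\Lambda_j.$$

**The Second Term.** Conditioning on $\pi$ and $R_i$ shows that this term equals
$$\mathbb E\sum_{a\notin Q}g_{ij,\pi_i(a)}(R_i)\,f_{ja}(\pi,Q),\qquad\text{where }Q=\pi_i^{-1}(R_i).$$
Both factors depend on $R_i$, and monotonicity lets us separate them. Since $\rho\le1/4$ and $R_i$ is independent of $\pi$, we can couple $R_i\subseteq R'\cap R''$, where $R'$ and $R''$ are $1/2$-subsets and $R',R'',\pi$ are independent. The term is therefore at most
$$\mathbb E\sum_ag_{ij,\pi_i(a)}(R')\,f_{ja}\big(\pi,\pi_i^{-1}(R'')\big)=\langle g_{ij},h_{ij}\rangle.$$

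**Combining the Terms.** Using $\delta_{ij}\sqrt{\lambda T_i}\le(\lambda\delta_{ij}^2+T_i)/2$ in (6), we get
$$T_i\le\lambda\delta_{ij}^2+2\langle g_{ij},h_{ij}\rangle.$$
Lemma 6 gives $\sum_{i,j}\delta_{ij}^2\le2k$. Take square roots, average over $(i,j)$, and apply (4). ∎

### 4.6 Proof of the Lower Bound in Theorem 2

Use the independent ensemble and fix $j$. Write $h^\circ_{iju}=h_{iju}-\kappa_j/L$. The random vectors $y_i=(h^\circ_{ij,\pi_i(a)})_{a\in[m]}$ are independent and have mean zero. They satisfy
$$\mathbb E\|y_i\|^2=\lambda\|h^\circ_{ij}\|^2,\qquad\mathbb E\langle f_j(\pi),y_i\rangle=\langle h_{ij},h^\circ_{ij}\rangle=\|h^\circ_{ij}\|^2.$$
Since $\mathbb E\|f_j(\pi)\|^2\le\kappa_j$, Cauchy–Schwarz applied to $\mathbb E\langle f_j,\sum_iy_i\rangle$ yields
$$\sum_i\|h^\circ_{ij}\|^2\le\lambda\kappa_j.$$

Split the slots according to whether $h_{iju}\le2\kappa_j/L$. Where this fails, $g_{iju}\le h_{iju}\le2h^\circ_{iju}$. Hence
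$$\langle g_{ij},h_{ij}\rangle\le\frac{2\kappa_j}L\sum_ug_{iju}+4\|h^\circ_{ij}\|^2.$$
By (5), $\sum_ug_{iju}\le\kappa_j$. By Lemma 5 at rate $1/2$, $\sum_{i,u}g_{iju}\le4k$. Therefore
$$\operatorname*{avg}_i\langle g_{ij},h_{ij}\rangle\le\frac{2\lambda\kappa_j}m\min\Big\{\kappa_j,\frac{4k}d\Big\}+\frac{4\lambda\kappa_j}d.$$

The average of $\kappa_j$ is at most $4k/v$, and the average of the minimum is at most $4k/\max\{d,v\}$. Lemma 7 and Cauchy–Schwarz now give
$$\frac1{\lambda\epsilon^2}=O\Big(\frac k{dv}+\frac{k^2}{Nv(d+v)}\Big).$$
So $k=\Omega(\min\{dvn,\sqrt{nNv(d+v)}\})$. A catalog scheme is also a search scheme, so (3) supplies the term $dn$. ∎

## 5 Related Work

**Join Sketches.** Santos et al. [1] handle wide tables by attaching several numeric columns to one key's sample, or by sketching each column pair separately. They prove no lower bound. Later work improves accuracy through weighted coordinated sampling [5], and extends the approach to matrix products [6] and mutual information [7]. These sketches are built for a fixed key. Huang et al. [3] combine hash and Bernoulli sampling to cope with repeated keys. Theorems 1 and 2 show that the same combination is nearly optimal for many duplicate-free keys.

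**Lower Bounds for One Key.** Pagh, Stöckel and Woodruff [2] prove a one-way lower bound for intersection size, which reads $\Omega(n)$ in our notation. Huang et al. [3] and Liu and Wang [8] give lower bounds for aggregates over joins. For aligned columns, the $\epsilon^{-2}$ dependence is known from the Gap-Hamming problem [9] and from Hadar et al. [10]. We know of no earlier lower bound for Definition 1 that grows with $dv$ or trades index size against query size.

**Queries Chosen After Sketching.** Cormode, Dickens and Woodruff [11] prove exponential lower bounds for frequency statistics of attributes chosen after the data is seen. Their one-way reductions rely on repeated tuples, whereas the instances of Theorem 3 are duplicate-free and easy in the one-way model. Dagan and Shamir [12] prove quadratic bounds for finding a correlated pair of columns when the rows are distributed or streamed. Exponential gaps between simultaneous and one-way communication were already known for other problems [13].

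**Techniques.** Lemma 4 adapts the known use of random restrictions to reduce bias detection to first-order Fourier information. See Agrawal [14], and its application to Gap-Hamming by Girish, Sinha, Tal and Wu [15]. The steps specific to this paper are the coupling across keys (Lemma 6) and the reduction to sampling weights (Lemma 7).

## 6 Conclusion

For long tables and small query sketches, one coordinated sample per key is optimal up to logarithmic factors. Space can be shared among keys when the table is short or the query sketch is large, and sampling at two rates achieves nearly all of the possible saving. With enough composite keys, coordination between precomputed sketches gains only a factor of $N^{o(1)}$ over independent sampling. The logarithmic gaps in Theorems 1 and 2 remain open, as does the optimal size for composite keys between the two regimes of Theorem 3.

## A Appendix

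### A.1 Proof of Theorem 3

**The Ensemble.** Split the attributes into $t$ consecutive groups of size $b$, and let $G(A)\in[t]$ be the group of attribute $A$. We use the $d=b^t$ keys $S$ that contain one attribute from each group. Items and slots are both $\mathbb Z_q^t$, so $m=L=q^t$ and $\lambda=1$.

Each attribute $A$ gets an independent uniform shift $\beta_A\in\mathbb Z_q$ and an independent uniform sign vector $s_A\in\{\pm1\}^m$. There is one row for each item $a$ and each $\eta\in\{\pm1\}^t$. In that row:

- attribute $A$ equals $\big(a_{G(A)}+\beta_A,\ \eta_{G(A)}\,s_A(a)\big)$;
- numeric column $j$ equals $x_j(a)\,\eta_1\cdots\eta_t$.

Set $\pi_S(a)=a+(\beta_A)_{A\in S}$ and $\sigma_S(a)=\prod_{A\in S}s_A(a)$. Distinct nonempty products of independent uniform signs are uniform and pairwise independent, so the same holds for the vectors $\sigma_S$.

The attributes in $S$ determine first $a$ and then $\eta$. So $S$ is duplicate-free and takes every value $(u,\zeta)\in\mathbb Z_q^t\times\{\pm1\}^t$. The row with this key has numeric value $z^{Sj}_u\,\zeta_1\cdots\zeta_t$. Thus the two key sets are always identical, and (E) holds. Lemma 7 and (5) give
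$$\frac1{125\,\epsilon}\le\sqrt{\frac{2k}{dv}}+\sqrt2\,\operatorname*{avg}_{S,j}\|h_{Sj}\|.\tag{7}$$

Fix $j$ and draw a uniform item $a$. The vector $y=(a_{G(A)}+\beta_A)_A$ is uniform on $\mathbb Z_q^c$. Let $F(y)=\mathbb E[f_{ja}(\pi)\mid y]$, and write $y_S$ for the coordinates of $y$ in $S$. Then
$$0\le F\le1,\qquad\mathbb EF=\kappa_j/m,\qquad h_{Sju}=\mathbb E[F\mid y_S=u].$$

**Part (a).** Let $F_U$ be the part of the Fourier expansion of $F$ whose characters have support exactly $U$. These parts are orthogonal, and $\mathbb E[F\mid y_S]=\sum_{U\subseteq S}F_U$. Every proper subset of $S$ omits some $A\in S$, so
$$\|h_{Sj}\|^2\le m\,\mathbb EF_S^2+m\sum_{A\in S}\mathbb E\big[\mathbb E[F\mid y_{S\setminus A}]^2\big].$$
Summed over $S$, the first terms total at most $m\,\mathbb EF^2\le\kappa_j$. Since $F\ge0$, we have $\mathbb E[F\mid y_{S\setminus A}]\le q^{t-1}\mathbb EF$. The second term is therefore at most $t\kappa_j^2/q$. It follows that
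$$\operatorname*{avg}_S\|h_{Sj}\|\le\sqrt{\kappa_j/d}+\kappa_j\sqrt{t/q}.$$
Substituting into (7) and using (5), we get
$$k=\Omega\big(v\min\{d/\epsilon^2,\ \sqrt{q/t}\,/\epsilon\}\big).$$
When $q\ge td^2/\epsilon^2$, this is $\Omega(vd/\epsilon^2)$.

**Part (b).** For each $S$, choose a nonnegative unit vector $\psi_S$, indexed by slots, with $\langle h_{Sj},\psi_S\rangle=\|h_{Sj}\|$. Put $\Psi(y)=\operatorname{avg}_S\psi_S(y_S)$. Then
$$\operatorname*{avg}_S\|h_{Sj}\|=m\,\mathbb E[F\Psi].$$

We bound the moment of $\Psi$ of integer order $p=\log q$. Fix keys $S_1,\dots,S_p$, and let $n_i$ count the attributes of $S_i$ that occur in no earlier key. Averaging $\psi_{S_i}$ over these $n_i$ coordinates, with the others fixed, gives at most $q^{-n_i/2}$ by Cauchy–Schwarz. Applying this for $i=p,p-1,\dots,1$ yields
$$\mathbb E_y\prod_i\psi_{S_i}(y_{S_i})\le\prod_iq^{-n_i/2}.$$

Now draw the keys independently and uniformly. Given the earlier keys, each of the $t$ attributes of $S_i$ has occurred before with probability at most $p/b$, independently across groups. Since $b\ge p\sqrt q$,
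$$(\mathbb E\Psi^p)^{1/p}\le\big(q^{-1/2}+p/b\big)^t\le2^tq^{-t/2}.$$
By Hölder's inequality, $0\le F\le1$ and $m^{1/p}=2^t$,
$$\operatorname*{avg}_S\|h_{Sj}\|\le m\,(\kappa_j/m)^{1-1/p}\,2^tq^{-t/2}\le(1+\kappa_j)\,4^tq^{-t/2}.$$

Lemmas 4 and 5 give $k/v=\Omega(\epsilon^{-2})$, so the average of $1+\kappa_j$ is $O(k/v)$. By (7),
$$k=\Omega\big(v\min\{d/\epsilon^2,\ 4^{-t}q^{t/2}/\epsilon\}\big).$$
Because $d=b^t\ge q^{t/2}$, the second term is the smaller. Finally, $4^{-t}q^{t/2}=(4\sqrt2)^{-t}\sqrt N\ge6^{-t}\sqrt N$. ∎
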